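# Minimizing a banded sum of convex elements in polylogarithmically many rounds of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** Sparse and partitioned quasi-Newton methods exploit the structure of the Hessian in order to solve large, ill-conditioned problems in few iterations. We ask how few iterations band structure makes possible in the worst case. The objective is a sum of $n$ convex Lipschitz element functions on a box. The elements are arranged along a path whose separators contain at most $d$ variables, and one round returns the value and a subgradient of each element. For fixed $d$ and fixed element size, a deterministic method is shown to attain relative accuracy $\varepsilon$ in a number of rounds that is polylogarithmic in $n$ and $1/\varepsilon$. No smoothness is required. For a smooth strongly convex block tridiagonal sum of convex elements, with block size $d$ and condition number $\kappa$, the number of rounds is $(O(d\ln 2\kappa))^{d^2+10d}\lceil\log_2(1/\varepsilon)\rceil$, independently of $n$. Thus, for fixed $d$, the factor $\sqrt\kappa$ of accelerated methods is replaced by a power of $\ln\kappa$. Only evaluations are counted, and arithmetic operations are not.

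**Keywords** Partially separable function · Band structure · Oracle complexity · Secant pair · Cutting plane method

**Mathematics Subject Classification** 90C25 · 90C06 · 90C60 · 90C53

## 1 Introduction

We consider the partially separable problem

$$\min_z\ f(z)=\sum_{i=1}^n f_i(z_{C_i}), \tag{1}$$

where $C_i\subseteq\{1,\dots,N\}$ and the elements $f_i$ are unknown convex functions. The sets $C_i$ are known, and each variable belongs to consecutive sets. In other words, the $C_i$ form a clique tree that is a path. Each $C_i$ has at most $m$ variables, and each separator $U_i=C_i\cap C_{i+1}$ has at most $d$. In one *round*, a method evaluates every element and one of its subgradients, at one point per element. When $f$ is block tridiagonal, a round amounts to two evaluations of the elements at points of $R^N$.

Many quasi-Newton methods have been designed for such structure. Toint [17] and Fletcher [6] imposed sparsity on the update, and Griewank and Toint [7] updated each element separately. Yamashita [18] used positive definite matrix completion, and obtained $O(N)$ work per iteration for band matrices together with local superlinear convergence; see also [3]. These results do not give a global bound on the number of iterations that is small for large, ill-conditioned problems. In the experiments of [18] on a tridiagonal convex quadratic, the iteration count of the best variant grows from 29 to 528 with the dimension. It is also remarked there that the partitioned method needs only a few iterations on that problem at any size. This is natural for a quadratic, because a band Hessian can be recovered from a few gradients [14]. The question is whether a comparable saving is possible for general convex elements, whose curvature at one point says little about the curvature elsewhere.

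The classical theory does not answer this question. Accelerated methods need $O(\sqrt\kappa\ln(1/\varepsilon))$ gradients. The matching lower bound for methods that stay in the span of the gradients uses a tridiagonal sum of convex elements [13]. However, its extension to all methods rotates the variables [12], which destroys the sparsity.

The known upper bounds that use the structure are polynomial in $n$ or in $1/\varepsilon$. Dong, Jiang, Lee, Padmanabhan and Ye [4] showed that $O(n\ln(n/\varepsilon))$ evaluations of single elements suffice for fixed $m$ and any sparsity pattern, but these evaluations are chosen one after another. Interior point methods take about $\sqrt n$ iterations, even for small treewidth [5]. Dynamic programming over nested separators has small depth, but its cost is multiplied at every level of the recursion [5, Sect. 1.2.1]. The bounds for dual dynamic programming [9] grow with the number of stages and polynomially with $1/\varepsilon$. For Lipschitz continuous Hessians, Mokhtari and Patitucci [11] recently obtained pattern-dependent bounds that are polynomial in $1/\varepsilon$, using only the gradient of $f$. They noted that they knew of no localization method that exploits Hessian sparsity.

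This paper shows that, for Lipschitz convex elements on a box, relative accuracy $\varepsilon$ can be attained in

$$m\,\big(\ln(2mn/\varepsilon)\big)^{d+1}\,(Cd\ln 2n)^{d^2+7d}$$

rounds, where $C$ is an absolute constant (Theorem 2). For smooth strongly convex block tridiagonal sums, it follows that $(Cd\ln2\kappa)^{d^2+10d}$ rounds halve the distance to the solution, for every $n$ (Theorem 3). To our knowledge, these are the first bounds for problem (1) that are polylogarithmic in the size, the conditioning and the accuracy simultaneously. The results require that each element be convex and be evaluated separately, as in [4]. They do not cover nonconvex elements, or an oracle that returns only $\nabla f$.

The method rests on a dichotomy for a block of consecutive elements. Either the two ends of the block hardly interact, or the data already contain a primal difference $s$ and a dual difference $y$ for which $s_i^Ty_i$ is large at *every* separator inside the block. In the first case, errors do not propagate through the block. In the second case, the component of the unknown solution along $y$ has bounded variation. The block can then be solved by polylogarithmically many problems whose separators have dimension $d-1$. Hence the cost is multiplied only $d$ times, instead of once per level of a dissection.

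Several ingredients are standard. Upper and lower models of the elements are used in [4]. The margin argument in Sect. 3 is that of Littlestone [10], and Sect. 6 uses an overlapping Schwarz iteration as in [15]. The induction on $d$ has an analogue in the factorization forests of Simon [16], although no result from there is used.

Section 2 introduces chains and their models. Section 3 reduces the separator dimension by one. The method is stated in Sect. 4 and analyzed in Sect. 5. Strongly convex functions are treated in Sect. 6, and Sect. 7 contains concluding remarks.

The Euclidean norm is denoted by $\|\cdot\|$. The oscillation of a function on a set $\Omega$ is $\operatorname{osc}_\Omega=\sup_\Omega-\inf_\Omega$. The letter $C$ without a subscript denotes an absolute constant that may change from line to line.

## 2 Chains and their models

The following assumption is in force until the end of Sect. 5.

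**Assumption 1**

(i) Each variable belongs to consecutive sets $C_i$. Moreover, $1\le|C_i|\le m$ and $|U_i|\le d$, where $1\le d\le m$.

(ii) Each $f_i$ is convex and $M$-Lipschitz on $Q_i=[-R,R]^{C_i}$. An evaluation returns its value and a subgradient of norm at most $M$.

By scaling, we may take $M=R=1$ in the proofs.

*Example 1* A band function $\sum_i f_i(z_i,\dots,z_{i+\beta})$ has $d=\beta$ and $m=\beta+1$. A bordered block-diagonal function has $d$ equal to the size of the border. More generally, if the interaction graph of the variables has bounded pathwidth, then (i) holds with bounded $m$ after the elements are grouped.

Three known results will be used.

**Proposition 1**

(a) (Center of gravity method [1, Theorem 2.1]) *Let $G$ be convex and continuous on a convex body $\Omega\subset R^k$. The method chooses interior points $u^1,\dots,u^K$ of $\Omega$, using only subgradients of $G$ at the earlier points, such that $\min_jG(u^j)-\min_\Omega G\le(1-1/e)^{K/k}\operatorname{osc}_\Omega G$.*

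(b) (John [8]) *For a convex body $\Omega=-\Omega\subset R^k$, there is an invertible matrix $J$ such that $\Omega\subseteq\{J\xi:\|\xi\|\le1\}\subseteq\sqrt k\,\Omega$.*

(c) (Exponential weights [2, Theorem 2.2], applied to the vertices of the $\ell_1$ ball) *Given $\rho$, $k$ and $K$, there is a rule that chooses $\omega^j\in R^k$ with $\|\omega^j\|_1\le\rho$ from $\gamma^1,\dots,\gamma^{j-1}$, such that*

$$\sum_{j=1}^K(\gamma^j)^T(\omega^j-\omega)\le\rho\sqrt{2K\ln 2k}$$

*whenever $\|\omega\|_1\le\rho$ and $\|\gamma^j\|_\infty\le1$ for all $j$.*

The first round evaluates every element at the origin. Suppose that $f_i$ has been evaluated at points $u^j$, with subgradients $q^j$. Its lower and upper models are

$$f_i^-(u)=\max_j\{f_i(u^j)+(q^j)^T(u-u^j)\},$$

$$f_i^+(u)=\min\Big\{\sum_j\lambda_jf_i(u^j)+\Big\|u-\sum_j\lambda_ju^j\Big\|:\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.$$

They are convex, they agree with $f_i$ at the points $u^j$, and

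$$f_i(0)-\sqrt m\le f_i^-\le f_i\le f_i^+\le f_i(0)+\sqrt m\quad\text{on }Q_i. \tag{2}$$

A family $h=(h_i)$ of continuous convex functions on the sets $Q_i$ is called *admissible* if $f_i^-\le h_i\le f_i^+$ for all $i$. In particular, $f^-$ and $f^+$ are admissible. Further evaluations increase $f^-$ and decrease $f^+$. Therefore, a family that is admissible at some time was admissible at all earlier times.

The induction requires a class of problems that is somewhat larger than (1).

**Definition 1** A *chain* of length $n$ consists of dimensions $d_0,\dots,d_n$ with $d_0=d_n=0$, and of known continuous convex functions $g_i$ on $R^{d_{i-1}}\times Q_i\times R^{d_i}$. Each $g_i(\xi,u,\xi')$ is required to grow superlinearly in $(\xi,\xi')$, uniformly in $u$. The *width* of the chain is $\max_id_i$. For admissible $h$ and $x=(x_0,\dots,x_n)$ with $x_i\in R^{d_i}$, let

$$\varphi_i^h(\xi,\xi')=\min_{u\in Q_i}\{h_i(u)+g_i(\xi,u,\xi')\},$$

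$$F^h(x)=\sum_{i=1}^n\varphi_i^h(x_{i-1},x_i),\qquad v^h=\min_xF^h(x).$$

The superscripts $+$ and $-$ refer to $h=f^+$ and $h=f^-$. The chain is *$\varepsilon$-solved* when $v^+-v^-\le\varepsilon$.

The functions $\varphi_i^h$ are finite, convex and superlinear, and they are monotone in $h$. Chains on any interval of elements are defined in the same way. Let $T_d(n,\varepsilon)$ be the least number of rounds in which a deterministic procedure can $\varepsilon$-solve every chain of length at most $n$ and width at most $d$. The procedure may start from any record of evaluations that includes the first round.

For $p=(p_0,\dots,p_n)$ with $p_i\in R^{d_i}$, define

$$D_i^h(p)=\min_{\xi,\xi'}\{\varphi_i^h(\xi,\xi')+p_{i-1}^T\xi-p_i^T\xi'\},\qquad D^h(p)=\sum_iD_i^h(p),$$

$$r_i^h(x,p)=\varphi_i^h(x_{i-1},x_i)+p_{i-1}^Tx_{i-1}-p_i^Tx_i-D_i^h(p)\ \ge0.$$

The sum $\sum_ir_i^h(x,p)=F^h(x)-D^h(p)$ is called the *gap* of $(x,p)$. A pair with zero gap is called *optimal*. Let $\mathcal L_i^h(\xi)$ and $\mathcal R_i^h(\xi)$ be the minima of $\sum_{j\le i}\varphi_j^h$ and $\sum_{j>i}\varphi_j^h$, respectively, subject to $x_i=\xi$.

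**Lemma 1** *Let $h$ be admissible.*

(a) *Every minimizer $x$ of $F^h$ belongs to an optimal pair $(x,p)$.*

(b) *For all $p$, $i$ and $\xi$,*

$$\mathcal L_i^h(\xi)\ge\sum_{j\le i}D_j^h(p)+p_i^T\xi,\qquad \mathcal R_i^h(\xi)\ge\sum_{j>i}D_j^h(p)-p_i^T\xi.$$

*If $(x,p)$ is optimal, then both are equalities at $\xi=x_i$.*

(c) *Let $w_i=(p_i'-p_i)^T(x_i'-x_i)$. Then $w_0=0$, and $\sum_i|w_i-w_{i-1}|$ is at most the sum of the gaps of $(x,p)$, $(x,p')$, $(x',p)$ and $(x',p')$.*

*Proof* By the sum rule for subdifferentials, $0\in\partial F^h(x)$ gives vectors $p_i$ with $(-p_{i-1},p_i)\in\partial\varphi_i^h(x_{i-1},x_i)$. This is (a). Part (b) follows by summing the inequalities $r_j^h\ge0$ over $j\le i$ and over $j>i$. Part (c) follows from

$$w_{i-1}-w_i=r_i^h(x',p')-r_i^h(x',p)-r_i^h(x,p')+r_i^h(x,p).\qquad\square$$

**Lemma 2** *For $0<\varepsilon\le1$, we have $T_0(n,\varepsilon)\le Cm\ln(2mn/\varepsilon)$.*

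*Proof* In a chain of width zero, $v^h=\sum_i\min_{Q_i}(h_i+g_i)$. Let

$$\Omega_i=\{u\in Q_i: g_i(u)\le\min g_i+2\sqrt m\}.$$

By (2), this convex body contains the minimizers of $h_i+g_i$ for every admissible $h$, and $\operatorname{osc}_{\Omega_i}(h_i+g_i)\le4\sqrt m$.

Run $K$ steps of the center of gravity method for $f_i+g_i$ on $\Omega_i$, simultaneously for all $i$. The final model $f_i^-$ has the observed values and subgradients, so the run is also a valid run for $f_i^-+g_i$. Moreover, $f_i^+=f_i^-$ at the points visited. Proposition 1(a) therefore gives $v^+-v^-\le4n\sqrt m\,(1-1/e)^{K/m}$. □

## 3 Reduction of the width along a secant pair

This section contains the main step. The next definition imposes the curvature condition $s^Ty>0$ of quasi-Newton methods, in a quantitative form, at every separator.

**Definition 2** Let $b>0$ and $\Gamma\ge1$, and consider a chain of length $n\ge2$. Known vectors $x^0,x^1,p^0,p^1$ form a *$(b,\Gamma)$-secant pair* if $s=x^1-x^0$ and $y=p^1-p^0$ satisfy

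$$s_i^Ty_i\ge b\quad(1\le i<n),$$

and

$$F^+(x^k)-D^-(p^l)\le\Gamma b\quad(k,l\in\{0,1\}).$$

These inequalities remain valid after further evaluations.

**Lemma 3** *Suppose that a chain of length $n\ge2$ and width at most $d$ has a $(b,\Gamma)$-secant pair. Then, for $0<\delta\le1$, it can be $\delta b$-solved in at most*

$$C\,\Gamma^6\delta^{-2}\ln(2n)\;T_{d-1}(n,\delta b/4)$$

*rounds.*

*Proof* Function values are measured in units of $b$, so that $b=1$. Put $w_i=s_i^Ty_i$. For $\omega\in R^{n-1}$, put $t_i=\frac12+\omega_1+\dots+\omega_i$. We fix one coordinate of each $x_i$ and allow a penalized jump in the direction $s_i$. More precisely, let $\Phi^h(\omega)$ be the optimal value of

$$\begin{array}{ll}\displaystyle\min_{x,\sigma}&\displaystyle\sum_{i=1}^n\Big[\varphi_i^h(x_{i-1},x_i+\sigma_is_i)-\sigma_is_i^Tp_i^0+4\Gamma|\sigma_i|\Big]\\[2mm] \text{subject to}&y_i^T(x_i-x_i^0)=t_iw_i\quad(1\le i<n),\qquad\sigma_n=0.\end{array}\tag{3}$$

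The function $\Phi^h$ is finite, convex in $\omega$ and monotone in $h$.

For fixed $\omega$, problem (3) is a chain of width at most $d-1$. Indeed, each $x_i$ ranges over a hyperplane, and the minimization over $\sigma_i$ can be absorbed into $g_i$. Superlinearity is preserved because $s_i^Ty_i\ne0$, so that $s_i$ is transversal to the hyperplane.

Put $\rho=21\Gamma^2$. We show that every admissible $h$ has the following two properties.

(P1) $\Phi^h\ge v^h$, and $\Phi^h(\omega^*)=v^h$ for some $\omega^*$ with $\|\omega^*\|_1\le\rho$.

(P2) $\Phi^h(\omega)\le v^h+4\Gamma$ whenever $\|\omega\|_1\le\frac12$.

Let $(x^*,p^*)$ be optimal for $h$. Every pair in $\{x^0,x^1,x^*\}\times\{p^0,p^1,p^*\}$ has gap at most $\Gamma$. Consider the three sequences

$$w_i,\qquad\beta_i=y_i^T(x_i^*-x_i^0),\qquad\pi_i=s_i^T(p_i^*-p_i^0).$$

By Lemma 1(c), each of them starts at zero and has total variation at most $4\Gamma$. In particular, $|\beta_i|\le4\Gamma$ and $|\pi_i|\le4\Gamma$.

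By the definition of $D_i^h(p^*)$, the objective of (3) is at least

$$D^h(p^*)+\sum_i\big(\sigma_i\pi_i+4\Gamma|\sigma_i|\big)\ge v^h.$$

Equality is attained by $x=x^*$ and $\sigma=0$, which are feasible when $t_i=t_i^*:=\beta_i/w_i$. Since $w_i\ge1$ for $1\le i<n$, we have $|t_1^*|\le|\beta_1|$ and

$$|t_i^*-t_{i-1}^*|\le|\beta_i-\beta_{i-1}|+4\Gamma|w_i-w_{i-1}|\quad(2\le i<n).$$

The corresponding $\omega^*$ therefore satisfies $\|\omega^*\|_1\le\frac12+4\Gamma+16\Gamma^2\le\rho$. This proves (P1).

Next, let $\|\omega\|_1\le\frac12$, so that all $t_i\in[0,1]$. Take

$$x_i=x_i^0+t_is_i,\qquad\sigma_1=0,\qquad\sigma_i=-\omega_i\quad(2\le i<n).$$

This choice is feasible for (3). Each $\varphi_i^h$ is then evaluated at a convex combination of $(x_{i-1}^0,x_i^0)$ and $(x_{i-1}^1,x_i^1)$, because both of its arguments receive the same weight. By convexity,

$$\varphi_i^h(x_{i-1},x_i+\sigma_is_i)-\sigma_is_i^Tp_i^0\le D_i^h(p^0)+r_i^h(x^0,p^0)+r_i^h(x^1,p^0)-(p_{i-1}^0)^Tx_{i-1}+(p_i^0)^Tx_i.$$

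Summation gives $\Phi^h(\omega)\le D^h(p^0)+2\Gamma+4\Gamma\|\omega\|_1\le v^h+4\Gamma$, which is (P2).

We now describe the procedure. Put $\alpha=\delta/(8\Gamma)$ and $K=\lceil8\rho^2\alpha^{-2}\ln2n\rceil$. For $j=1,\dots,K$, do the following.

- Choose $\omega^j$ by the rule of Proposition 1(c).
- $(\delta/4)$-solve the chain (3) for $\omega=\omega^j$.
- Compute $\ell_j=\Phi^-(\omega^j)$ and a subgradient $q^j$ of the current $\Phi^-$ at $\omega^j$.
- Pass $\gamma^j=q^j/\|q^j\|_\infty$ to the rule, with $\gamma^j=0$ if $q^j=0$.

For every $h$ that is admissible at the end, monotonicity and (P1) give

$$\Phi^h(\omega)\ge\ell_j+(q^j)^T(\omega-\omega^j)\quad\text{for all }\omega,\qquad v^h\le\ell_j+\delta/4.\tag{4}$$

Let $h$ be the final lower model, and suppose that $\ell_j>v^h+\delta/2$ for all $j$. By (P1), (P2) and convexity,

$$\Phi^h\big((1-\alpha)\omega^*+\alpha\omega\big)\le v^h+4\Gamma\alpha=v^h+\delta/2<\ell_j\quad\text{whenever }\|\omega\|_1\le\tfrac12.$$

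It follows from (4) that $(q^j)^T\big((1-\alpha)\omega^*+\alpha\omega-\omega^j\big)<0$ for all such $\omega$. Hence $q^j\ne0$, and maximization over $\omega$ gives

$$(\gamma^j)^T\big(\omega^j-(1-\alpha)\omega^*\big)>\alpha/2.$$

Summing over $j$ and using Proposition 1(c), we obtain $K\alpha/2<\rho\sqrt{2K\ln2n}$. This contradicts the choice of $K$.

Thus $\ell_j\le v^-+\delta/2$ for some $j$. The second inequality of (4), applied to the final upper model, gives $v^+-v^-\le\delta$. Finally, $K\le C\Gamma^6\delta^{-2}\ln2n$. □

*Remark 1* The problem $\min\Phi^h$ has $n-1$ variables, but $n$ enters the number of its iterations only through $\ln2n$. The reason is Lemma 1(c), which confines the increments of the solution to an $\ell_1$ ball. The dependence on $1/\delta$ is polynomial, so Lemma 3 will be used only with a moderate value of $\delta$.

## 4 The secant localization method

High accuracy is obtained by repeatedly changing the metric at each separator. Let $B_i$ be the closed unit ball of $R^{d_i}$, and let $\chi(\xi)=\max\{\|\xi\|^2-1,0\}$.

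**Definition 3** A chain has *scale* $a>0$ if, for every admissible $h$ and every $i$,

$$\varphi_i^h(\xi,\xi')=\psi_i^h(\xi,\xi')+a\chi(\xi)+a\chi(\xi'),$$

where $\psi_i^h$ is $a$-Lipschitz in each of its two arguments.

In such a chain, projecting a point $x_i\notin B_i$ onto $B_i$ strictly decreases both terms in which it appears. Hence every minimization over $x_i$ is attained in $B_i$, and only there.

**Lemma 4** *Consider a chain of width at most $d$, and let $c>0$. For $1\le i<n$, let $\Omega_i\subseteq R^{d_i}$ be a known closed convex set with nonempty interior. Suppose that, for every admissible $h$, every minimizer $x$ of $F^h$ satisfies $x_i\in\Omega_i$, and*

$$\operatorname{osc}_{\Omega_i}(\mathcal L_i^h-\mathcal L_i^+)\le c,\qquad\operatorname{osc}_{\Omega_i}(\mathcal R_i^h-\mathcal R_i^+)\le c.\tag{5}$$

*Then, without any evaluation, one can construct a chain with the same dimensions and scale $a=8\sqrt d\,c$ that has the same value $v^h$ for every admissible $h$.*

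*Proof* Let $(\bar x,\bar p)$ be optimal for $f^+$, and define

$$X_i=\{\xi\in\Omega_i:\ \mathcal L_i^+(\xi)+\mathcal R_i^+(\xi)\le v^++2c\}.$$

This is a convex body that contains $\bar x_i$. Let $(x,p)$ be optimal for an admissible $h$. Since $x_i$ minimizes $\mathcal L_i^h+\mathcal R_i^h$, it follows from (5) that $x_i\in X_i$.

For $\xi\in X_i$, Lemma 1(b) and (5) give

$$p_i^T(\xi-x_i)\le\mathcal L_i^h(\xi)-\mathcal L_i^h(x_i)\le\mathcal L_i^+(\xi)-\mathcal L_i^+(x_i)+c$$

and

$$p_i^T(\xi-x_i)\ge\mathcal R_i^h(x_i)-\mathcal R_i^h(\xi)\ge\mathcal R_i^+(x_i)-\mathcal R_i^+(\xi)-c\ge\mathcal L_i^+(\xi)-\mathcal L_i^+(x_i)-3c.$$

Thus $p_i^T\xi-\mathcal L_i^+(\xi)$ has oscillation at most $4c$ on $X_i$. The same is true for $\bar p_i$. Consequently, $|(p_i-\bar p_i)^T\zeta|\le8c$ for all $\zeta\in X_i-X_i$.

Let $J_i$ be the matrix of Proposition 1(b) for $X_i-X_i$. It does not depend on $h$, and

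$$\xi_i^*:=J_i^{-1}(x_i-\bar x_i)\in B_i,\qquad \nu_i:=J_i^T(p_i-\bar p_i)\ \text{ satisfies }\ \|\nu_i\|\le a.$$

Define the new chain by Definition 3 with

$$\begin{aligned}\psi_i^h(\xi,\xi')=\min_{\zeta,\zeta'}\big\{&\varphi_i^h(\bar x_{i-1}+J_{i-1}\zeta,\ \bar x_i+J_i\zeta')+\bar p_{i-1}^TJ_{i-1}\zeta-\bar p_i^TJ_i\zeta'\\&+a\|\zeta-\xi\|+a\|\zeta'-\xi'\|\big\}.\end{aligned}$$

These operations act only on the known function $g_i$. The result is therefore a chain, and it has scale $a$.

Choosing $\xi=\zeta=\xi_{i-1}^*$ and $\xi'=\zeta'=\xi_i^*$ shows that the new value is at most $v^h$. Conversely, the definition of $D_i^h(p)$ and the bounds $\|\nu_j\|\le a$ imply that

$$\psi_i^h(\xi,\xi')\ge D_i^h(p)-p_{i-1}^T\bar x_{i-1}+p_i^T\bar x_i-\nu_{i-1}^T\xi+\nu_i^T\xi'.$$

Along the chain, the right-hand sides sum to $D^h(p)=v^h$. Hence the two values are equal. □

Now consider a chain of length $n\ge2$, width at most $d$ and scale $a$. Put

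$$H=\lceil\log_2n\rceil,\qquad\tau=\frac1{144\sqrt d},\qquad\eta=\frac{\tau}{4H+8}.$$

Repeated halving of $\{1,\dots,n\}$ gives a binary tree of height $H$. Its nodes are intervals $I=(j,k]=\{j+1,\dots,k\}$. Every interval of elements is a disjoint union of at most $2H$ nodes.

For $\xi\in B_j$ and $\zeta\in B_k$, let $I[\xi,\zeta]$ be the chain formed by the elements of $I$, with $x_j=\xi$ and $x_k=\zeta$ fixed. Denote its value by $V_I^h(\xi,\zeta)$. This function is $a$-Lipschitz in each argument on $B_j\times B_k$.

The node $I$ is called *resolved* if it has been processed as follows. Take $(\eta/8)$-nets of $B_j$ and $B_k$, each with at most $(1+16/\eta)^d$ points, and $(\eta a/2)$-solve $I[\xi,\zeta]$ for every pair of net points. By the Lipschitz property, a resolved node satisfies

$$V_I^+-V_I^-\le\eta a\quad\text{on }B_j\times B_k.\tag{6}$$

The interaction between the two ends of $I$ is measured by

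$$\Delta_I=\max\big\{V_I^+(\xi^0,\zeta^0)+V_I^+(\xi^1,\zeta^1)-V_I^+(\xi^0,\zeta^1)-V_I^+(\xi^1,\zeta^0)\big\},\tag{7}$$

where the maximum is over $\xi^0,\xi^1\in B_j$ and $\zeta^0,\zeta^1\in B_k$.

**Secant localization method** (input: a chain of width at most $d$, and $\varepsilon\in(0,1]$)

**Step 0** Replace the chain by that of Lemma 4, with $\Omega_i=R^{d_i}$ and $c=2\sqrt m\,n$. Let $a$ be its scale.

**Step 1** If $a\le\varepsilon/(4n)$, then $(\varepsilon/2)$-solve the chain of width zero obtained by fixing $x=0$, and stop.

**Step 2** Visit the nodes in order of decreasing depth, treating nodes of equal depth simultaneously.

- Resolve each leaf by Lemma 2.
- If both children of $I$ are resolved and $\Delta_I\le2\tau a$, mark $I$ as *decoupled*.
- If both children of $I$ are resolved and $\Delta_I>2\tau a$, resolve $I$ by Lemma 3, using the secant pair of Lemma 5 below.
- Skip all other nodes.

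**Step 3** Replace the chain by that of Lemma 4, with $\Omega_i=B_i$ and $c=9\tau a$. Set $a:=a/2$, erase all marks, and go to Step 1.

*Remark 2* Step 0 is justified by (2). In Step 3, the new scale is $8\sqrt d\cdot9\tau a=a/2$. Nodes of equal depth contain disjoint sets of elements, so they can share rounds.

## 5 Complexity of the method

The next two lemmas justify Steps 2 and 3. If both children of $I$ are resolved, then minimization over their common variable and (6) give

$$V_I^+-V_I^-\le2\eta a\quad\text{on }B_j\times B_k.\tag{8}$$

**Lemma 5** *Suppose that both children of $I=(j,k]$ are resolved and $\Delta_I>2\tau a$. Then, without any evaluation, one can construct vectors that form a $(\tau a,17/\tau)$-secant pair of $I[\xi,\zeta]$ for every $(\xi,\zeta)\in B_j\times B_k$.*

*Proof* Let $\xi^0,\xi^1,\zeta^0,\zeta^1$ attain the maximum in (7). Write $V_{01}^\pm$ for $V_I^\pm(\xi^0,\zeta^1)$, and similarly for the other three combinations. Choose four vectors as follows.

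- $x^0$ and $x^1$ are minimizers for $f^+$ in $I[\xi^0,\zeta^1]$ and $I[\xi^1,\zeta^0]$, respectively.
- $p^1$ and $p^0$ are optimal dual vectors for $f^-$ in $I[\xi^0,\zeta^0]$ and $I[\xi^1,\zeta^1]$, respectively.

Fix $i$ with $j<i<k$. For $l\in\{0,1\}$, let $\mathcal L^l$ be the function $\mathcal L_i^+$ of the chain on $I$ with left end $\xi^l$. Let $\mathcal R^l$ be the function $\mathcal R_i^+$ with right end $\zeta^l$. Then

$$V_{01}^+=\mathcal L^0(x_i^0)+\mathcal R^1(x_i^0),\qquad V_{10}^+=\mathcal L^1(x_i^1)+\mathcal R^0(x_i^1).$$

Since $f^+\ge f^-$, Lemma 1(b) gives

$$\mathcal L^0(x_i^0)+\mathcal R^0(x_i^1)\ge V_{00}^--s_i^Tp_i^1,\qquad \mathcal L^1(x_i^1)+\mathcal R^1(x_i^0)\ge V_{11}^-+s_i^Tp_i^0.$$

Adding these inequalities and using (8), we obtain

$$s_i^Ty_i\ge V_{00}^-+V_{11}^--V_{01}^+-V_{10}^+\ge\Delta_I-4\eta a\ge\tau a.$$

Moving the two ends within their unit balls changes each of $F^\pm(x)$, $D^\pm(p)$ and $V_I^\pm$ by at most $4a$. In the chain $I[\xi,\zeta]$, we therefore have, for $l\in\{0,1\}$,

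$$F^+(x^l)\le V_I^+(\xi,\zeta)+8a,\qquad D^-(p^l)\ge V_I^-(\xi,\zeta)-8a.$$

By (8), the four differences in Definition 2 are at most $16a+2\eta a\le17a$. □

**Lemma 6** *After Step 2, the hypotheses of Lemma 4 hold with $\Omega_i=B_i$ and $c=9\tau a$.*

*Proof* The minimizers lie in the unit balls, so only (5) has to be shown. By symmetry, it suffices to treat $\mathcal L_i^h$. An induction on the tree shows that a node that contains no decoupled node, itself included, is resolved.

Suppose that $(0,i]$ contains a decoupled node. Let $I=(j,k]$ be such a node with the largest $k$, and let $W$ be the function $V_I^+$ at the time when $I$ was marked. Exchanging $\xi^0$ and $\xi^1$ in (7) reverses the sign of the expression. Hence

$$|W(\xi,\zeta)-W(\xi,0)-W(0,\zeta)+W(0,0)|\le2\tau a.$$

By (8), every admissible $h$ satisfies $|V_I^h-W|\le2\eta a$. Moreover,

$$\mathcal L_k^h(\zeta)=\min_{\xi\in B_j}\{\mathcal L_j^h(\xi)+V_I^h(\xi,\zeta)\}.$$

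It follows that there is a constant $c^h$ such that

$$|\mathcal L_k^h(\zeta)-W(0,\zeta)-c^h|\le(2\tau+2\eta)a\quad\text{for all }\zeta\in B_k.$$

Apply this to $h$ and to the current $f^+$. We find that $\mathcal L_k^h-\mathcal L_k^+$ is within $(4\tau+4\eta)a$ of a constant on $B_k$. If $(0,i]$ contains no decoupled node, the same statement holds trivially with $k=0$.

The interval $(k,i]$ is a union of at most $2H$ nodes. By the choice of $k$, none of them contains a decoupled node, so all of them are resolved. By (6), each of them increases the error by at most $\eta a$. Therefore,

$$\operatorname{osc}_{B_i}(\mathcal L_i^h-\mathcal L_i^+)\le2(4\tau+4\eta+2H\eta)a=9\tau a.\qquad\square$$

**Theorem 1** *For $1\le d\le m$ and $0<\varepsilon\le1$,*

$$T_d(n,\varepsilon)\le m\,\big(\ln(2mn/\varepsilon)\big)^{d+1}(Cd\ln2n)^{d^2+7d}.\tag{9}$$

*Proof* A chain of length one has width zero, so let $n\ge2$.

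We first show that the method is correct. In the last chain, the minimizers lie in the unit balls. Thus $v^+\le F^+(0)$ and $v^-\ge F^-(0)-2an$. Step 1 ensures that $F^+(0)-F^-(0)\le\varepsilon/2$ and $2an\le\varepsilon/2$, so the last chain is $\varepsilon$-solved. The final models $f^\pm$ were admissible at each application of Lemma 4. Hence the input chain has the same values $v^\pm$, and it is also $\varepsilon$-solved.

Next, we count the rounds.

- The initial scale is $16\sqrt{dm}\,n$, so Step 2 is executed at most $C\ln(2mn/\varepsilon)$ times.
- Each execution treats $H+1$ depths, and at most $(1+16/\eta)^{2d}$ pairs of net points at each node.
- For each pair at a node that is not a leaf, Lemma 3 is applied with $b=\tau a$, $\Gamma=17/\tau$ and $\delta=\eta/(2\tau)$. Since $a>\varepsilon/(4n)$, this takes at most $Cd^3(\ln2n)^3\,T_{d-1}(n,\eta\varepsilon/(32n))$ rounds.

The same bound covers a pair at a leaf and the final step, because $T_0\le T_{d-1}$. Since $1/\eta\le C\sqrt d\ln2n$, we obtain

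$$T_d(n,\varepsilon)\le\ln(2mn/\varepsilon)\,(Cd\ln2n)^{2d+4}\;T_{d-1}\Big(n,\frac{\varepsilon}{Cmn^2}\Big).$$

Apply this inequality for the widths $d,d-1,\dots,1$, and then apply Lemma 2. Every accuracy that occurs is at least $\varepsilon(Cmn^2)^{-d}$. Each of the $d+1$ logarithms involving the accuracy is therefore at most $Cd\ln(2mn/\varepsilon)$. Since $\sum_{k=1}^d(2k+4)=d^2+5d$ and $d+1\le2d$, inequality (9) follows. □

We can now prove the main result.

**Theorem 2** *Suppose that Assumption 1 holds, and let $0<\varepsilon\le1$. There is a deterministic method that finds $z\in[-R,R]^N$ with*

$$f(z)\le\min_{[-R,R]^N}f+\varepsilon MR$$

*in at most $m\,(\ln(2mn/\varepsilon))^{d+1}(Cd\ln2n)^{d^2+7d}$ rounds.*

*Proof* Let $M=R=1$ and $U_0=U_n=\emptyset$. Consider the chain with $d_i=|U_i|$ and

$$g_i(\xi,u,\xi')=\theta(\xi-u_{U_{i-1}})+\theta(\xi'-u_{U_i}),\qquad\theta(\zeta)=n\|\zeta\|_1+\|\zeta\|^2.$$

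After the first round, $\varepsilon$-solve this chain by Theorem 1. Every $z\in[-1,1]^N$ defines a point of the chain at which all $g_i$ vanish. Hence $v^-\le\min f$.

Let $x$ and $u^1,\dots,u^n$ attain $v^+$, and put

$$S=\sum_{i<n}\|u^i_{U_i}-u^{i+1}_{U_i}\|_1.$$

The triangle inequality gives $nS\le\sum_ig_i(x_{i-1},u^i,x_i)$. Define each coordinate of $z$ from the first $u^i$ that contains it. By Assumption 1(i), we have $\|z_{C_i}-u^i\|\le S$ for all $i$. Therefore,

$$f(z)\le\sum_if_i^+(u^i)+nS\le v^+\le v^-+\varepsilon\le\min f+\varepsilon.\qquad\square$$

*Remark 3* Only the separator size $d$ appears in the exponents. The dependence on the element size $m$ is linear up to logarithms. The number $v^-$ is a lower bound on the optimal value, so the accuracy is certified by the evaluations.

## 6 Smooth strongly convex functions

In this section, the dependence on $n$ is removed for block tridiagonal functions. We write $z=(z_0,\dots,z_n)$ with $z_i\in R^d$.

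**Assumption 2**

(i) $f(z)=\sum_{i=1}^nf_i(z_{i-1},z_i)$, where each $f_i$ is convex and differentiable on $R^{2d}$. An evaluation returns the value and the gradient of $f_i$.

(ii) $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $\mu$ and $L$ are known.

Put $\kappa=L/\mu$, and let $z^*$ be the minimizer of $f$. No continuity of the Hessian is assumed.

**Theorem 3** *Suppose that Assumption 2 holds, and let $0<\varepsilon<1$. From any initial point $z^{\rm init}$, a deterministic method finds $z$ with $\|z-z^*\|\le\varepsilon\|z^{\rm init}-z^*\|$ in at most*

$$(Cd\ln2\kappa)^{d^2+10d}\,\lceil\log_2(1/\varepsilon)\rceil$$

*rounds.*

*Proof* It suffices to halve the norm of the error $E=z-z^*$ of a given point $z$. Put $k=\lceil\kappa\ln8\kappa\rceil$. Divide $\{0,\dots,n\}$ into consecutive *cores* of $k$ indices, where the last core may be shorter. Extend each core by $k$ indices on both sides, within $\{0,\dots,n\}$, to a *window* $W$. Let $\partial W$ consist of the at most two indices adjacent to $W$. Let $u^W$ minimize $f$ over the variables of $W$, with the other variables fixed at $z$.

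We first compare $u^W$ with $z^*$. The gradient step with step size $1/L$ for this restricted problem is a $(1-1/\kappa)$-contraction with fixed point $u^W$. Start this iteration at $z_W^*$. The gradient on $W$ depends on the outside variables only through $\partial W$, so the first step has norm at most $\|E_{\partial W}\|$. Hence $\|z_W^*-u^W\|\le\kappa\|E_{\partial W}\|$.

After $j$ steps, the iterate differs from $z^*$ only at indices within distance $j$ of $\partial W$. After $k$ steps, it still equals $z^*$ on the core. Therefore,

$$\|u^W_{\rm core}-z^*_{\rm core}\|\le(1-1/\kappa)^k\,\kappa\,\|E_{\partial W}\|\le\tfrac18\|E_{\partial W}\|.\tag{10}$$

Next, we approximate $u^W$. Evaluate all elements at $z$, and put $R_W=\|\nabla_Wf(z)\|/\mu$. Then $\|u^W-z_W\|\le R_W$, and we may assume that $R_W>0$. Each $\nabla f_i$ is $L$-Lipschitz, because $f_i$ is convex and so is

$$\tfrac L2\|\cdot\|^2-f_i=\big(\tfrac L2\|\cdot\|^2-f\big)+\sum_{j\ne i}f_j.$$

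Subtract from each element its linearization at $z$. Then add each block of the linear term with coefficient $\nabla_Wf(z)$ to one element that contains that block. The restricted objective changes only by a constant. Its elements are now $3L\sqrt d\,R_W$-Lipschitz on the cube with center $z_W$ and half-width $R_W$.

Apply Theorem 2 on this cube, with at most $3k+1$ elements, $m=2d$ and relative accuracy $1/(384\sqrt d\,\kappa^3)$. The error in the objective is at most $\frac\mu2(R_W/(8\kappa))^2$. By strong convexity, the resulting point $\hat u^W$ satisfies

$$\|\hat u^W-u^W\|\le\frac{R_W}{8\kappa}=\frac{\|\nabla_Wf(z)\|}{8L}.\tag{11}$$

Number the windows from left to right. Windows whose numbers are congruent modulo 4 share no element. Thus all windows can be treated in four batches, with at most $(Cd\ln2\kappa)^{d^2+10d}$ rounds in total.

Define the new point by $\hat u^W$ on the core of each window $W$. Every index belongs to at most three windows and to at most two sets $\partial W$. Since $\|\nabla f(z)\|\le L\|E\|$, it follows from (10) and (11) that the new error has norm at most

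$$\frac{\sqrt2+\sqrt3}{8}\,\|E\|\le\frac12\|E\|.\qquad\square$$

## 7 Concluding remarks

For a sum of convex elements arranged along a path with separators of fixed size, polylogarithmically many rounds of element evaluations suffice. The bound is global and holds without smoothness. In the smooth strongly convex block tridiagonal case, the dependence on the condition number is polylogarithmic and the number of blocks does not enter. Thus, up to logarithmic factors, the insensitivity to size and conditioning that partitioned methods show on banded quadratics can be achieved for all such sums.

The method is a complexity result, and it is not proposed as a practical algorithm. The auxiliary problems for the models are solved exactly, their cost is not counted, and the exponent $d^2+7d$ is large. It is not claimed that this exponent is optimal.

Two restrictions of the proofs should be emphasized. First, Lemma 1 and problem (3) use the convexity of each element, and problem (3) needs separate evaluations of the elements. The results therefore do not cover the full setting of [18], where only the gradient of the sum is available. Second, the clique tree is required to be a path. Whether polylogarithmically many rounds suffice without these restrictions is not settled here.

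## References

1. Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. **8**, 231–357 (2015)
2. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press, Cambridge (2006)
3. Dai, Y.-H., Yamashita, N.: Analysis of sparse quasi-Newton updates with positive definite matrix completion. J. Oper. Res. Soc. China **2**, 39–56 (2014)
4. Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
5. Dong, S., Lee, Y.T., Ye, G.: A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365 (2020)
6. Fletcher, R.: An optimal positive definite update for sparse Hessian matrices. SIAM J. Optim. **5**, 192–218 (1995)
7. Griewank, A., Toint, Ph.L.: Partitioned variable metric updates for large structured optimization problems. Numer. Math. **39**, 119–137 (1982)
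8. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience, New York (1948)
9. Lan, G.: Complexity of stochastic dual dynamic programming. arXiv:1912.07702 (2019)
10. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
11. Mokhtari, A., Patitucci, F.: Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608 (2026)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
14. Powell, M.J.D., Toint, Ph.L.: On the estimation of sparse Hessian matrices. SIAM J. Numer. Anal. **16**, 1060–1074 (1979)
15. Shin, S., Zavala, V.M., Anitescu, M.: Decentralized schemes with overlap for solving graph-structured optimization problems. IEEE Trans. Control Netw. Syst. **7**, 1225–1236 (2020)
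16. Simon, I.: Factorization forests of finite height. Theor. Comput. Sci. **72**, 65–94 (1990)
17. Toint, Ph.L.: On sparse and symmetric matrix updating subject to a linear equation. Math. Comput. **31**, 954–961 (1977)
18. Yamashita, N.: Sparse quasi-Newton updates with positive definite matrix completion. Math. Program. **115**, 1–30 (2008)
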